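\documentclass[onecolumn,prb,10pt]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\def\tr{\mathrm{Tr}\,}
\def\ii{\mathrm{i}}
\def\ts{\tilde\sigma}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\pav}[1]{\langle\!\langle #1\rangle\!\rangle}

\begin{document}

\title{Volume-law entanglement in the transverse-field Sherrington-Kirkpatrick and Heisenberg spin glasses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove volume laws for the \emph{quantum} entanglement of spin-$1/2$ glasses with Gaussian couplings on the complete graph of $N$ sites. The models are the Sherrington-Kirkpatrick (S-K) model in any nonzero transverse field and, at zero field, the Heisenberg glass with or without additional Gaussian anisotropies. With probability exponentially close to one, every pure state whose energy density is close enough to the minimum has entanglement entropy of order $N$ across every macroscopic bipartition. For ground states and low-lying eigenstates this holds for all R\'enyi entropies. To approach the ground-state energy density, a matrix product state needs exponential bond dimension, and any ansatz needs of order $N^2$ bits. For the transverse-field S-K model we also treat every finite temperature. Across a fixed macroscopic bipartition, the Gibbs state has extensive distillable entanglement with any prescribed probability below one. Entanglement therefore survives at arbitrarily high temperature in this model. The proofs make no assumption about glassy order, and they do not determine the volume-law coefficients.
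\end{abstract}

\maketitle

\section{Introduction}

Random, competing interactions can freeze a magnet into a spin glass. The best understood example is the Sherrington-Kirkpatrick (S-K) model~\cite{SK}, in which all pairs among $N$ Ising spins interact. Its simplest quantum version is
\begin{equation}
H=-\frac1{\sqrt N}\sum_{i<j}g_{ij}\sigma^z_i\sigma^z_j-\Gamma\sum_i\sigma^x_i ,
\label{qsk}
\end{equation}
where the $\sigma_i^a$ are Pauli matrices and the $g_{ij}$ are independent standard Gaussians. Glassy order persists at small $\Gamma$ and low temperature~\cite{LMRW}. A second standard quantum glass is the infinite-range Heisenberg model~\cite{BM,SY}.

The entanglement between two complementary groups of spins $A$ and $B$ in a pure state is measured by the R\'enyi entropies
\begin{equation}
S_n(A)\equiv\frac1{1-n}\log\tr\rho_A^n ,
\end{equation}
with $\rho_A$ the reduced density matrix. The limit $S_1$ is the von Neumann entropy. Ground states of short-range systems usually obey an area law~\cite{ECP}. On the complete graph, connectivity alone does not decide the scaling. For example, the ground state of the clean infinite-range ferromagnet is permutation symmetric, so its entropy is at most $\log(N+1)$. Alba, Inglis and Pollet~\cite{AIP} studied the classical R\'enyi entropy and mutual information of the classical S-K model, using replicas and Monte Carlo simulations. They found a volume law at all temperatures, and proposed to extend the study to quantum glasses. Their quantities measure classical correlations. Whether the entanglement of a quantum glass is extensive is a separate question.

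The numerical evidence is mixed. A variational study of~\eqref{qsk} found a ground-state volume law~\cite{Schindler}, as did simulations on random regular graphs~\cite{Mossi}, while an area law was reported for low-lying states of small samples~\cite{MNG}. The closest rigorous result is due to Mourrat~\cite{Mourrat}, for the glass with all nine two-spin Pauli couplings. He showed that products over blocks of $o(N)$ sites miss the ground-state energy by an amount of order $N$. This gives no extensive lower bound on an entropy, and it does not exclude a product of two half-system states. For the fermionic Sachdev-Ye-Kitaev model, a volume law across a fixed cut is proved in Ref.~\onlinecite{NW}.

At high temperature the general results point in the opposite direction. Gibbs states become separable above a fixed temperature when the interaction graph has bounded degree~\cite{BLMT}, or when the total coupling strength at each site is bounded~\cite{PZC}. In~\eqref{qsk} that strength grows as $\sqrt N$, although the energy is extensive. It is also known that large \emph{external} fields can keep two qubits entangled at high temperature~\cite{KH,BMT}.

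Here we prove a volume law for all low-energy states of the model~\eqref{qsk} with $\Gamma>0$, of the zero-field Heisenberg glass, and of the model of Ref.~\onlinecite{Mourrat}. It holds across all macroscopic bipartitions at once. For~\eqref{qsk} and a fixed macroscopic bipartition, we further prove that of order $N$ Bell pairs per copy can be distilled from the Gibbs state at any finite temperature. As in Ref.~\onlinecite{AIP}, brackets $[\cdot]$ denote the disorder average.

Section~\ref{models} defines the models and states the theorems. Section~\ref{pinning} shows that a weakly entangled state can be replaced by a product state at little cost in energy, and section~\ref{gap} that product states have too high an energy. Section~\ref{renyi} draws the consequences for the entropies. Section~\ref{thermal} treats the Gibbs state, and section~\ref{concl} concludes. Two technical proofs are given in the appendices.

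\section{The models and the volume laws}
\label{models}

\subsection{The Hamiltonians}

We consider
\begin{equation}
H=-\sum_{i<j}\sum_{a,b}J^{ab}_{ij}\sigma_i^a\sigma_j^b-\Gamma\sum_i\sigma_i^x,
\qquad
J_{ij}=\frac1{\sqrt N}\sum_{r=1}^{r_0}g^r_{ij}\Lambda_r .
\end{equation}
The $g^r_{ij}$ are independent standard Gaussians. Each $\Lambda_r$ is a fixed real $3\times3$ matrix, symmetric or antisymmetric, so that the law of $H$ is invariant under permutations of the sites. We treat two cases.
\begin{itemize}
\item[(I)] The transverse-field S-K model~\eqref{qsk}: $r_0=1$, $\Lambda_1=\mathrm{diag}(0,0,1)$, and $\Gamma>0$.
\item[(II)] The Heisenberg class: $\Gamma=0$, $\Lambda_1$ is a nonzero multiple of the identity, and the other $\Lambda_r$ are arbitrary.
\end{itemize}
In case (II), $r_0=1$ gives the Heisenberg glass, and an orthonormal basis $\Lambda_1,\dots,\Lambda_9$ gives the model of Ref.~\onlinecite{Mourrat}.

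The lowest eigenvalue of $H$ is $E_0$. For $0<\omega<1/2$, an \emph{$\omega$-cut} is a bipartition with $|A|,|B|\ge\omega N$. We write $H=H_A+H_B-V$, where $V$ contains the couplings across the cut.

\subsection{The main results}

\begin{theorem}
\label{T1}
Fix a model of type (I) or (II), and fix $\omega$. There is $c>0$ such that, for large $N$ and with probability at least $1-e^{-cN}$, the following hold for all $\omega$-cuts simultaneously.
\begin{itemize}
\item[(a)] Every pure state with $\av H\le E_0+cN$ has $S_1(A)\ge cN$.
\item[(b)] Every unit vector in the span of the eigenvectors with eigenvalue at most $E_0+cN$ has $S_n(A)\ge cN$ for all $0<n\le\infty$.
\end{itemize}
\end{theorem}

Since $S_n(A)\le N\log2$, the order is optimal. By (a), a matrix product state with energy at most $E_0+cN$ has bond dimension at least $e^{cN}$, even if the ordering of the sites is adapted to the disorder. Other variational families are also limited.

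\begin{theorem}
\label{T2}
For a model of type (I) or (II) there is $c>0$ with the following property for large $N$. Given any nonrandom family of at most $e^{cN^2}$ states, with probability at least $1-e^{-cN}$ all its members have $\av H\ge E_0+cN$.
\end{theorem}

For example, circuits with $k\le N^2$ two-qubit gates are approximated to accuracy $1/N$ by a family of $e^{O(k\log N)}$ circuits. Preparing a low-energy state thus takes at least of order $N^2/\log N$ gates.

For a mixed state we use the distillable entanglement $E_D$. It is the asymptotic number of Bell pairs per copy that can be obtained by local operations and two-way classical communication. In common units it is a lower bound for the entanglement of formation, the relative entropy of entanglement and the logarithmic negativity~\cite{PV}.

\begin{theorem}
\label{T3}
In model (I), fix $\Gamma>0$, $0<\beta<\infty$, $\omega$, and $0<\delta<1$, and let $\rho=e^{-\beta H}/\tr e^{-\beta H}$. There is $c>0$ such that, for large $N$ and any nonrandom $\omega$-cut, $E_D(\rho)\ge cN$ with probability at least $1-\delta$.
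\end{theorem}

In particular $[E_D(\rho)]$ is of order $N$, and $\rho$ is entangled with probability tending to one.

\subsection{Notation and elementary bounds}

Throughout, $N$ is large. The positive constants $c,C$ may change from line to line. They depend only on the model and on $\omega$, and in section~\ref{thermal} and Appendix~\ref{appB} also on $\beta$. The Frobenius norm is $\|\cdot\|_F$.

With $J_{ji}=J_{ij}^T$ and $J_{ii}=0$, $J$ is a symmetric $3N\times3N$ matrix. The standard norm bound for Gaussian matrices gives a constant $L$ such that $\|J\|\le L$ with probability at least $1-e^{-cN}$. Deterministic estimates are made on this event. For a real matrix $D$ and Hilbert-space vectors $v_\alpha$ one has
\begin{equation}
\sum_\alpha\Big\|\sum_{\alpha'}D_{\alpha\alpha'}v_{\alpha'}\Big\|^2\le\|D\|^2\sum_\alpha\|v_\alpha\|^2 .
\label{vec}
\end{equation}
Taking $v_{ia}=\sigma_i^a\psi$ shows that $\|H\|\le CN$, and that the sum of the terms of $H$ touching $k$ given sites has norm at most $C\sqrt{kN}$. Hence a channel acting on $k$ sites changes the mean energy by at most $C\sqrt{kN}$.

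For any state, let $m_i^a=\av{\sigma_i^a}$ and $\ts_i^a=\sigma_i^a-m_i^a$. Let $\Delta^{ab}_{ij}=\av{\ts_i^a\ts_j^b}$ for $i\ne j$, and $\Delta_{ii}=0$. Then
\begin{equation}
\av H=H(m)-\tfrac12\tr J\Delta ,
\label{split}
\end{equation}
where $H(m)$ is the energy of the fully factorized state with Bloch vectors $m_i$.

We use two concentration inequalities for a standard Gaussian vector $g$. An $\ell$-Lipschitz function of $g$ deviates from its mean by more than $s$ with probability at most $2e^{-s^2/2\ell^2}$. For $g^TDg$ this probability is at most $2\exp\{-c\min(s^2/\|D\|_F^2,\,s/\|D\|)\}$, by the Hanson-Wright inequality~\cite{RV}.

\section{The reduction to product states}
\label{pinning}

Let $E_{A|B}$ be the lowest energy of a state $\phi_A\otimes\phi_B$. The two factors may be arbitrarily entangled internally. In this section we show that a state of small entropy cannot do much better than $E_{A|B}$. The tool is conditioning on a few measurements, as in Refs.~\onlinecite{RT,BH}.

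To \emph{measure} site $i$, choose one of the three axes uniformly, measure the corresponding Pauli matrix, and record the axis and the sign as $o_i$. To \emph{pin} a set $\Sigma$ at level $k<|\Sigma|$, list its sites in uniformly random order $i_1,i_2,\dots$, choose $l$ uniformly in $\{0,\dots,k-1\}$, and measure $i_1,\dots,i_l$. The symbol $\mathsf E$ averages over these choices and the outcomes. Quantities under $\mathsf E$ refer to the conditional state, which is pure if the initial state is. The mutual information is denoted by $\mathcal I$.

\begin{lemma}
\label{Lpin}
(a) In any state, if $O$ is Hermitian and acts on a set $B\not\ni i$, then $|\av{\ts_i^aO}|^2\le12\,\mathcal I(o_i:B)\av{O^2}$.

(b) Pin $\Sigma$ at level $k$. If $B$ is disjoint from $\Sigma$ and has initial entropy $S_1(B)$, then
\begin{equation}
\mathsf E\sum_{i\in\Sigma}\mathcal I(o_i:B)\le\frac{NS_1(B)}k,
\qquad
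\mathsf E\sum_{i,j\in\Sigma}\|\Delta_{ij}\|_F^2\le\frac{CN^2}k .
\label{pin}
\end{equation}
\end{lemma}

\begin{proof}
(a) Let $\tau$ be the joint state of $B$ and of the outcome $s=\pm1$ of $\sigma_i^a$, and let $\tau'$ be the product of its marginals. Their relative entropy is at most $3\mathcal I(o_i:B)$. It is at least $-2\log\tr\sqrt\tau\sqrt{\tau'}\ge\|\sqrt\tau-\sqrt{\tau'}\|_F^2$. Write $\tau-\tau'=(\sqrt\tau-\sqrt{\tau'})\sqrt\tau+\sqrt{\tau'}(\sqrt\tau-\sqrt{\tau'})$. The Cauchy-Schwarz inequality gives $|\tr(\tau-\tau')sO|\le2\|\sqrt\tau-\sqrt{\tau'}\|_F\av{O^2}^{1/2}$, as required.

(b) For each ordering, the chain rule gives
\[
\sum_{l<k}\mathcal I(o_{i_{l+1}}:B\,|\,o_{i_1},\dots,o_{i_l})=\mathcal I(o_{i_1},\dots,o_{i_k}:B)\le S_1(B).
\]
Given the first $l$ sites, $i_{l+1}$ is a uniform unmeasured site. Measured sites are in pure states and contribute nothing to~\eqref{pin}. This proves the first bound. Next replace $B$ by the single site $i_{k+1}$. Since $(i_{l+1},i_{k+1})$ is a uniform pair of distinct unmeasured sites, $\mathsf E\sum_{i\neq j}\mathcal I(o_i:j)\le N^2\log2/k$. Part (a) then gives the second bound.
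\end{proof}

\begin{proposition}
\label{P1}
Fix $0<\delta<\omega/2$. If $\|J\|\le L$ and a pure state has $S_1(A)\le\delta^2N$ across an $\omega$-cut, then $E_{A|B}\le\av H+C\sqrt\delta\,N$.
\end{proposition}

\begin{proof}
Pin $A$ at level $k=\lceil\delta N\rceil$. The mean energy rises by at most $C\sqrt\delta N$. Now replace each conditional state by the product of its marginals on $A$ and $B$, which has energy at least $E_{A|B}$. With $h_i^a=\sum_{j\in B,b}J_{ij}^{ab}\sigma_j^b$, the energy changes by $\sum_{i\in A,a}\av{\ts_i^ah_i^a}$. By Lemma~\ref{Lpin}(a) and Eq.~\eqref{vec}, this is at most $C(N\sum_{i\in A}\mathcal I(o_i:B))^{1/2}$. Its average is at most $C\sqrt\delta N$ by Eq.~\eqref{pin}, because $S_1(B)=S_1(A)$.
\end{proof}

\section{The energy of product states}
\label{gap}

This section proves the main estimate behind Theorems~\ref{T1} and~\ref{T2}.

\begin{proposition}
\label{P2}
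In models (I) and (II) there is $c_0>0$ such that, with probability at least $1-e^{-cN}$, $E_{A|B}\ge E_0+c_0N$ for every $\omega$-cut.
\end{proposition}

\subsection{The entangling rotation}

We lower the energy of a product state by small two-spin rotations, a device used for fully factorized states in Refs.~\onlinecite{AGMS,Mourrat}. In our case each factor has correlations of its own, which depend on the couplings across the cut. We remove this dependence by restricting to $e^{CN\log N}$ candidate states, for which the errors concentrate at a faster rate. A similar use of concentration appears in Subag's work on classical spin glasses~\cite{Subag}.

For two uncorrelated spins with Bloch vectors $m,m'$, define
\begin{equation}
\kappa^{ab}(m,m')\equiv\sum_{a',b'}\Lambda_1^{a'b'}\av{\ii[\ts_1^{a'}\ts_2^{b'},\ts_1^a\ts_2^b]} .
\end{equation}
It is computed from the identity
\begin{equation}
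[O_1\otimes O_2,O_1'\otimes O_2']=\tfrac12[O_1,O_1']\otimes\{O_2,O_2'\}+\tfrac12\{O_1,O_1'\}\otimes[O_2,O_2'],
\label{comm}
\end{equation}
together with $\av{\ii[\ts^a,\ts^b]}=-2\sum_e\epsilon_{abe}m^e$ and $\frac12\av{\{\ts^a,\ts^b\}}=\delta_{ab}-m^am^b$.

\begin{lemma}
\label{Lrot}
Fix $0<t<1$. With probability at least $1-e^{-cN}$, every $\omega$-cut has a pure product state $\phi=\phi_A\otimes\phi_B$ such that $\av H\le E_{A|B}+CN^{3/4}$, $\|\Delta\|_F\le C_0N^{3/4}$, and, for all axes $a,b$,
\begin{equation}
\av H-E_0\ge\frac tN\sum_{i\in A,j\in B}\kappa^{ab}(m_i,m_j)^2-Ct^2N .
\label{gain}
\end{equation}
The constants $C,C_0$ do not depend on $t$.
\end{lemma}

\begin{proof}
\emph{The candidates.} Let $u\in(N^{-1}\mathbb Z)^{3|A|}$ with $|u|\le L\sqrt N$. Take a ground state of $H_A-u\cdot\sigma$ and pin $A$ at level $\lfloor\sqrt N\rfloor$. If $\|J_{AA}\|\le L$, the mean excess energy is at most $CN^{3/4}$, and $\mathsf E\|\Delta\|_F^2\le CN^{3/2}$. By Markov's inequality some conditional state obeys both bounds, up to a factor $3$. Call it $\phi_A(u)$. It depends only on $u$ and on the couplings inside $A$. Define the candidates on $B$ in the same way. There are at most $e^{CN\log N}$ choices of a cut and a pair of candidates.

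Start from an optimal product state. With $\phi_B$ fixed, the energy is $\av{H_A-u\cdot\sigma}$ plus a constant, where $u=J_{AB}m_B$. Round the entries of $u$ towards zero and replace the first factor by $\phi_A(u)$. Then do the same for the second factor. The resulting pair of candidates has energy at most $E_{A|B}+CN^{3/4}$. It remains to prove~\eqref{gain} for all pairs.

\emph{The first-order gain.} Fix the cut, the couplings inside $A$ and $B$, a pair of candidates, and the axes $a,b$. The Gaussians $g$ across the cut are independent of $\phi$. For $i\in A$ and $j\in B$ put
\[
\tilde V_{ij}=\sum_{a',b'}J_{ij}^{a'b'}\ts_i^{a'}\ts_j^{b'},\qquad
K_{ij}=\av{\ii[\tilde V_{ij},\ts_i^a\ts_j^b]},\qquad
K=\sum_{i,j}K_{ij}\ts_i^a\ts_j^b .
\]
The arrays $(J_{ij})$ and $(K_{ij})$ are images of $g$ under linear maps of norm at most $C/\sqrt N$. Let $E(t)$ be the energy of $e^{\ii tK}\phi$. The operator $H+\sum\tilde V_{ij}$ is a sum of terms that act on one side only. Their commutators with $K$ have zero mean, since $\av{\ts}=0$ on the other side. Hence $E'(0)=-Q$, with $Q=\sum_{i,j}\av{\ii[\tilde V_{ij},K]}$.

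Different bonds are independent. The mean of $Q$ over $g$ is therefore that of $\sum K_{ij}^2$, which is at least $N^{-1}\sum\kappa^{ab}(m_i,m_j)^2$. To bound the fluctuations, introduce on each side the matrices $\Omega=\av{\ii[\ts,\ts]}$ and $G=\frac12\av{\{\ts,\ts\}}$, indexed by sites and axes. The first is block diagonal, so $\|\Omega\|\le C$ and $\|\Omega\|_F\le C\sqrt N$. The second has $\|G\|\le\|G\|_F\le CN^{3/4}$. By Eq.~\eqref{comm}, $Q$ is the bilinear form of $\Omega_A\otimes G_B+G_A\otimes\Omega_B$ evaluated on the two arrays. As a quadratic form in $g$ it has operator norm at most $CN^{-1/4}$ and Frobenius norm at most $CN^{1/4}$. Thus $Q$ is within $tN$ of its mean, except with probability $2e^{-ct^2N^{5/4}}$.

\emph{The remainder.} Put $\xi_i=\sum_{j\in B}K_{ij}\ts_j^b$ for $i\in A$, and $\xi_j=\sum_{i\in A}K_{ij}\ts_i^a$ for $j\in B$. Let
\[
\ell(x)=\min(x^2,|x|),\qquad R^2=\sum_{i=1}^N\av{\ell(t\xi_i)^2}.
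\]
All the $\xi_i$ are functions of the outcomes of measuring $\sigma^a$ on $A$ and $\sigma^b$ on $B$, whose law does not depend on $g$. For fixed outcomes, $\xi_i$ is a centered Gaussian of bounded variance. So the mean of $R^2$ over $g$ is at most $Ct^4N$. Since $\ell$ is $2$-Lipschitz and $\|G\|\le CN^{3/4}$, the function $R(g)$ is $CtN^{-1/8}$-Lipschitz. Hence $R\le Ct^2\sqrt N$, again except with probability $2e^{-ct^2N^{5/4}}$. A union bound makes the estimates on $Q$ and $R$ valid for all cuts, candidates and axes.

The terms of $K$ commute. Conjugation by $e^{\ii tK}$ therefore rotates spin $i$ about a fixed axis by the angle $2t\xi_i$. The vector $v(t)=(e^{-\ii tK}\sigma_i^{a'}e^{\ii tK}\phi)_{i,a'}$ thus satisfies
\[
\|v(t)-v(0)-tv'(0)\|\le CR\le Ct^2\sqrt N,\qquad
\|v'(0)\|^2\le C\sum_i\av{\xi_i^2}\le CN .
\]
The last step uses $|\xi|\le1+\ell(t\xi)/t^2$. Since $E(t)=-\frac12\av{v(t),Jv(t)}-\Gamma\sum_i\av{\phi,v_i^x(t)}$, we obtain $E_0\le E(t)\le E(0)-tQ+Ct^2N$. This is~\eqref{gain}.
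\end{proof}

To prove Proposition~\ref{P2}, suppose that some $\omega$-cut has $E_{A|B}\le E_0+t^2N$. The state of Lemma~\ref{Lrot} then satisfies
\begin{equation}
\av H\le E_0+2t^2N,\qquad
\frac1{N^2}\sum_{i\in A,j\in B}\|\kappa(m_i,m_j)\|_F^2\le Ct .
\label{contra}
\end{equation}
We show that this is impossible for a small enough constant $t$, so that $c_0=t^2$ will do.

\subsection{The transverse-field S-K model}

Let $\Sigma$ be $A$ or $B$. Measure $\sigma^z$ at each site of $\Sigma$ and, on outcome $s$, prepare the Bloch vector $(x,0,s\sqrt{1-x^2})$. This channel multiplies $\sigma_i^z$ by $\sqrt{1-x^2}$ and replaces $\sigma_i^x$ by $x$. The new energy is at least $E_0$, so
\[
\Gamma\sum_{i\in\Sigma}m_i^x\ge\Gamma x\omega N-Cx^2N-2t^2N .
\]
Fix a small $x>0$. For small $t$ we get $\sum_{i\in\Sigma}m_i^x\ge cN$ on both sides of the cut, with $c$ independent of $t$. In model (I),
\[
\kappa^{yz}(m,m')=2m^x\big(1-(m'^z)^2\big),\qquad\text{so}\qquad(\kappa^{yz})^2\ge4(m^x)^2(m'^x)^4 .
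\]
By Jensen's inequality the average in~\eqref{contra} is at least $4c^6$. This is a contradiction for small $t$.

\subsection{The Heisenberg class}

In model (II), with $w=m\times m'$, the matrix $\kappa^{ab}$ is a nonzero multiple of
\[
\sum_e\epsilon_{abe}(m'-m)^e+m^aw^b-w^am'^b .
\]
Its symmetric part is the symmetrized product of $m-m'$ and $w$, which vanishes only if $w=0$. In that case only the first term remains. So $\kappa=0$ exactly when $m=m'$. By compactness, \eqref{contra} forces $N^{-2}\sum_{i\in A,j\in B}|m_i-m_j|^2$ to tend to zero with $t$. If $\bar m$ is the mean of the $m_j$ over $B$, this double sum equals $|B|\sum_A|m_i-\bar m|^2+|A|\sum_B|m_j-\bar m|^2$. Hence, given $\delta>0$, for small $t$ we have
\begin{equation}
\sum_{i=1}^N|m_i-\bar m|^2\le\delta^2N\quad\text{for some }|\bar m|\le1 .
\label{flat}
\end{equation}
This case includes a possible spin liquid, $m=0$, where the rotation gains nothing. We exclude it with the following lemma, proved in Appendix~\ref{appA}.

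\begin{lemma}
\label{Lfb}
In model (II) there is $c_2>0$ such that, for every nonrandom $\omega$-cut, the lowest eigenvalue $E_0'$ of $H_A+H_B$ satisfies $[E_0']\ge[E_0]+c_2N$.
\end{lemma}

For each cut, let $\mathcal G_A$ be the supremum of $\frac12\tr J\Delta$ over the states that are products across the cut, satisfy~\eqref{flat}, and have $\|\Delta\|_F\le C_0N^{3/4}$. It is a $CN^{1/4}$-Lipschitz function of the Gaussians. So $\mathcal G_A\le[\mathcal G_A]+\delta N$ for all cuts at once, except with probability $2^{N+1}e^{-c\delta^2N^{3/2}}$.

To bound $[\mathcal G_A]$, fix the cut and put $J^0=J_{AA}\oplus J_{BB}$. For the states in question,
\[
\tfrac12\tr J\Delta=-\av{H_A+H_B}-\tfrac12m^TJ^0m,\qquad
|m^TJ^0m|\le\Big\|\sum_{i,j}J^0_{ij}\Big\|+2\delta N\|J\| .
\]
The mean of $\|\sum J^0_{ij}\|$ is $O(\sqrt N)$. Therefore $[\mathcal G_A]\le-[E_0']+C\delta N$.

Outside an event of exponentially small probability, we also have $\|\sum_{i,j}J_{ij}\|\le\delta N$ and $|E_0-[E_0]|\le\delta N$. The first bound and~\eqref{flat} give $|H(m)|\le C\delta N$. By Eq.~\eqref{split}, the state of Lemma~\ref{Lrot} then has
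\[
\av H\ge-\mathcal G_A-C\delta N\ge[E_0']-C\delta N\ge E_0+(c_2-C\delta)N .
\]
Choosing first $\delta$ and then $t$ small contradicts~\eqref{contra}. This proves Proposition~\ref{P2}. \qed

\section{The von Neumann and R\'enyi entropies}
\label{renyi}

\begin{proof}[Proof of Theorem~\ref{T1}]
Part (a) follows from Propositions~\ref{P1} and~\ref{P2}, with $\delta$ so small that $C\sqrt\delta<c_0/2$. In the rest of this proof, $c$ is the constant of part (a).

For (b), let $\|\psi\|_1$ be the sum of the Schmidt coefficients of a vector $\psi$. The unit ball of this norm is the convex hull of the unit product vectors. For such a vector $\phi$, with $h_i^a$ as in the proof of Proposition~\ref{P1},
\[
\|V\phi\|_1\le\sum_{i\in A,a}\|h_i^a\phi_B\|\le3LN .
\]
Hence $H$ has norm at most $CN$ with respect to $\|\cdot\|_1$ as well. The normalized vector $\psi=e^{-sH}\phi/\|e^{-sH}\phi\|$ therefore has
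\[
S_1(A)\le S_{1/2}(A)=2\log\|\psi\|_1\le4CsN .
\]
Fix $s>0$ with $4Cs<c$. By (a), the energy of $\psi$ exceeds $E_0+cN$.

Let $p$ be the squared norm of the projection of $\phi$ onto the eigenvalues at most $E_0+cN/2$. The function $F(u)=\log\av{\phi,e^{-u(H-E_0)}\phi}$ is convex, with $F(0)=0$ and $F(u)\ge\log p-ucN/2$. Thus
\[
cN<\av{\psi,H\psi}-E_0=-F'(2s)\le-\frac{F(2s)}{2s}\le\frac{cN}2-\frac{\log p}{2s},
\]
so $p\le e^{-scN}$. A unit vector in this spectral subspace therefore has squared overlap at most $e^{-scN}$ with every product vector. This says that $S_\infty(A)\ge scN$. Since $S_n\ge S_\infty$, part (b) follows after decreasing $c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}]
We combine pinning with a counting argument used for fermions in Ref.~\onlinecite{ACKK}. Pin all $N$ sites of a member of the family at level $\lceil\delta N\rceil$. The matrix $\bar\Delta=\mathsf E\Delta$ is nonrandom, and $\|\bar\Delta\|_F^2\le CN/\delta$. Proposition~\ref{P2} with $\omega=1/3$ gives $H(m)\ge E_0+c_0N$ for all $m$. By Eq.~\eqref{split}, the energy before pinning satisfies
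\[
\av H\ge E_0+c_0N-\tfrac12\tr J\bar\Delta-C\sqrt\delta N .
\]
Fix $\delta$ with $C\sqrt\delta\le c_0/3$. The variable $\frac12\tr J\bar\Delta$ is a centered Gaussian of bounded variance. It exceeds $c_0N/3$ with probability at most $e^{-c'N^2}$, for some $c'>0$. A union bound over the family finishes the proof.
\end{proof}

\section{The entanglement of the Gibbs state}
\label{thermal}

We now consider model (I) at inverse temperature $\beta$. We write $X,Y,Z$ for the Pauli matrices, $J_{ij}=g_{ij}/\sqrt N$, and $\av O=\tr\rho O$.

The mechanism is as follows. A spin in a large longitudinal field $h$ points along that field, with a small amplitude $\Gamma/2h$ to point against it. This amplitude records the part of $h$ that comes from $B$. For large $h$ the record is more precise than the uncertainty relation allows in a separable state. Since local fields have Gaussian tails, a positive density of spins sees such a field at any temperature.

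\subsection{The probe spins}

Choose disjoint sets $P,P'\subset A$ of size $\lfloor\eta N\rfloor$, with $0<\eta\le\omega/4$, and let $F=A\setminus(P\cup P')$. For each \emph{probe} $i\in P$, define on $B$
\begin{equation}
x_i=\sum_{j\in B}J_{ij}Z_j,\qquad p_i=\sum_{j\in B}J_{ij}Y_j,\qquad v_i=\sum_{j\in B}J_{ij}^2X_j ,
\end{equation}
so that $[p_i,x_i]=2\ii v_i$. On $A$ define $y_i=\sum_{j\in F}J_{ij}Z_j$ and $\mu=|P'|^{-1}\sum_{j\in P'}X_j$. Let $\Pi_i$ be the projector onto $M\le y_i\le M+1$, and put
\begin{equation}
T_i=\frac{2y_i^2}\Gamma\,|{\uparrow}\rangle\langle{\downarrow}|_i-(y_i+\Gamma\mu)\,|{\uparrow}\rangle\langle{\uparrow}|_i .
\end{equation}
The projector $\Pi_i$ commutes with all these operators. For a family $O=(O_i)$ write $\pav O=|P|^{-1}\sum_{i\in P}\av{\Pi_iO_i}$. Then $f=\pav1$ is the mean fraction of probes whose field $y_i$ lies in the window.

\begin{proposition}
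\label{P3}
Given $\delta\in(0,1)$, there are $c_1,C_1>0$ with the following property. For every $\theta>0$ one can choose $M,\eta,\nu>0$ such that, for large $N$ and with probability at least $1-\delta$, $\|J\|\le L$ and
\begin{equation}
f\ge\nu,\qquad\pav{p^2}\le C_1f,\qquad\pav v\ge c_1f,\qquad\pav{(T+x)^\dagger(T+x)}\le\theta f .
\label{four}
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{appB}. We use~\eqref{four} through a witness of Hillery-Zubairy type~\cite{HZ}. For operators $T$ and $G$ on opposite sides of the cut, let
\begin{equation}
W(T,G)\equiv T^\dagger T+G^\dagger G+TG+T^\dagger G^\dagger=(T+G^\dagger)^\dagger(T+G^\dagger)-[G,G^\dagger].
\label{wit}
\end{equation}
Take $G_i=x_i-\ii\varepsilon p_i$, so that $[G_i,G_i^\dagger]=4\varepsilon v_i$. With $\varepsilon=c_1/C_1$ and $\theta=c_1\varepsilon/2$, Eq.~\eqref{four} gives
\begin{equation}
\pav{W(T,G)}\le(2\theta+2\varepsilon^2C_1-4\varepsilon c_1)f\le-c_1\varepsilon\nu .
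\label{neg}
\end{equation}

\subsection{The distillation protocol}

We use two known facts about two qubits. A state whose partial transpose is not positive can be filtered locally, with positive success probability, into a state of singlet fidelity above $1/2$~\cite{HHH}. States of singlet fidelity at least $F_0>1/2$ can be distilled at a positive rate depending only on $F_0$~\cite{BDSW}.

\begin{lemma}
\label{Ldist}
Given $\alpha,K>0$ there is $c>0$ such that the following holds. Consider a state $\varrho$ of a qubit and an oscillator $\hat a$, with $\av{\hat a^\dagger\hat a}<\infty$. If $\tr\varrho W(T,\hat a)\le-\alpha$ for some qubit operator with $\|T\|\le K$, then $E_D(\varrho)\ge c$.
\end{lemma}

\begin{proof}
By Eq.~\eqref{wit}, $\av{\hat a\hat a^\dagger}\le(K+1)^2$. Let $R$ project onto at most $k$ quanta. Replacing $\varrho$ by $R\varrho R$ does not increase the contribution of $T^\dagger T+\hat a^\dagger\hat a$. It changes that of $T\hat a$ by $|\av{T\hat a(1-R)}|\le K(K+1)^2/\sqrt k$. So $\tr R\varrho RW\le-\alpha/2$ for some $k=k(\alpha,K)$.

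The partial transpose of $W$ in the number basis is $(T+\hat a)^\dagger(T+\hat a)\ge0$, and its compression by $R$ has bounded trace. Hence the partial transpose of $R\varrho R$ has an eigenvalue at most $-\alpha'$, with $\alpha'=\alpha'(\alpha,K)>0$. The eigenvector has Schmidt rank two. Project the oscillator onto the complex conjugate of its two-dimensional support. With probability at least $\alpha'$, this yields a two-qubit state whose partial transpose has an eigenvalue at most $-\alpha'$.

Such two-qubit states form a compact set. A filter that raises the fidelity of one state above $1/2$ does so uniformly on a neighborhood of it. A finite cover gives a uniform distillation rate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T3}]
Fix couplings for which $\|J\|\le L$ and~\eqref{neg} holds. The party holding $B$ prepares one oscillator $\hat a_i=\hat q_i+\ii\hat\pi_i$ in its vacuum for each probe, with $[\hat q_i,\hat\pi_i]=\ii/2$. It then applies $U=U_2U_1$, where
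\[
U_1=\exp\Big(-2\ii\lambda\sum_{i\in P}x_i\hat\pi_i\Big),\qquad
U_2=\exp\Big(-2\ii\lambda\varepsilon\sum_{i\in P}p_i\hat q_i\Big).
\]
The terms in each exponent commute, so
\[
U^\dagger\hat a_iU=\hat a_i+\lambda G_i-\ii\lambda\varepsilon\,(U_1^\dagger p_iU_1-p_i).
\]
Let $\Phi$ be a purification of $\rho$ tensored with the vacua. The unitary $U_1$ rotates spin $j\in B$ about the $z$ axis by the angle $4\lambda\sum_{i\in P}J_{ij}\hat\pi_i$, whose mean square is $4\lambda^2\sum_{i\in P}J_{ij}^2$. Eq.~\eqref{vec} then gives
\[
\sum_{i\in P}\|(U_1^\dagger p_iU_1-p_i)\Phi\|^2\le4L^4\lambda^2|P| .
\]
Moreover $\hat a_i\Phi=0$, and both $\|\Pi_iT_i\|$ and $|P|^{-1}\sum_i\|G_i\Phi\|^2$ are bounded independently of $N$. In the state $U\Phi$, the average of $\Pi_iW(\lambda T_i,\hat a_i)$ over the probes is therefore $\lambda^2\pav{W(T,G)}+O(\lambda^3)$, uniformly in $N$. For a small fixed $\lambda$ it is at most $-2\alpha$, with $\alpha>0$ independent of $N$.

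The party holding $A$ now measures $Z$ on $F$ and $X$ on $P'$, and announces the outcome $o$. This measurement commutes with $\Pi_i$ and $T_i$. Given $o$, $\Pi_i$ is $0$ or $1$, and $T_i$ is a matrix on qubit $i$, of bounded norm if $\Pi_i=1$. Let $\varrho_{i,o}$ be the conditional state of qubit $i$ and oscillator $i$. By Eq.~\eqref{wit}, $W(\lambda T_i,\hat a_i)\ge-1$. Hence the expected number of probes with $\Pi_i=1$ and $\tr\varrho_{i,o}W\le-\alpha$ is at least $\alpha|P|$. Lemma~\ref{Ldist} applies to each of them.

Given many copies of $\rho$, the parties sort them by $o$ and run the protocols for the different probes in parallel. These protocols act on different registers. Each output converges to a pure maximally entangled state, so the joint output does too, and the rates add. Thus $E_D(\rho)\ge c\alpha\lfloor\eta N\rfloor$.
\end{proof}

\section{Summary and Conclusions}
\label{concl}

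We proved that the low-energy states of the transverse-field S-K model, and of the zero-field glasses of the Heisenberg class, obey a volume law across every macroscopic cut. In the transverse-field model the distillable entanglement across a fixed macroscopic cut is extensive at every finite temperature. In that model, the volume law found for classical correlations in Ref.~\onlinecite{AIP} thus has a counterpart for entanglement at every point of the phase diagram with $\Gamma>0$.

Some restriction on the Hamiltonian is needed, even when its terms do not commute. For $\Lambda_1=\mathrm{diag}(0,1,1)$ and $r_0=1$ the interaction conserves $\sum_i\sigma_i^x$, and by Eq.~\eqref{vec} the fully polarized state is a ground state once $\Gamma$ is large.

Several questions remain. We have not shown that $S_n(A)/N$ converges, or that it is singular at the glass transition. The constant in Theorem~\ref{T3} depends on $\delta$. It comes from rare local fields and is very small at high temperature, and we do not know its true size. Finally, the proof of Theorem~\ref{T3} uses positive path weights, so it does not cover the Heisenberg class.

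\appendix

\section{The energy gained by coupling two Heisenberg glasses}
\label{appA}

Here we prove Lemma~\ref{Lfb}. We bound a susceptibility from below in the manner of Falk and Bruch~\cite{FB}, whose inequality was applied to quantum glasses in Ref.~\onlinecite{LMRW}.

For $0\le\lambda\le1$ let $H_\lambda=H_A+H_B-\lambda V$. Its coupling matrix $J^\lambda$ has $\|J^\lambda\|\le\|J\|$. Brackets $\av\cdot$ refer to its Gibbs state $\rho$ at a large inverse temperature $\beta$. We regard $\psi=\rho^{1/2}$ as a unit vector for the Frobenius norm, with operators acting on the left. The swap of two sites is $\mathsf P_{ij}=(1+\vec\sigma_i\cdot\vec\sigma_j)/2$.

Put $\mathcal F(\lambda)=-\beta^{-1}[\log\tr e^{-\beta H_\lambda}]$. Gaussian integration by parts expresses $-\mathcal F'=[\av V]$ as a sum of nonnegative susceptibilities, one for each $g^r_{ij}$ across the cut. Keeping only $r=1$ gives
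\begin{equation}
-\mathcal F'(\lambda)\ge\frac{c\lambda}N\sum_{i\in A,j\in B}[\chi_{ij}],\qquad
\chi_{ij}=\int_0^\beta\av{e^{sH_\lambda}\tilde{\mathsf P}_{ij}e^{-sH_\lambda}\tilde{\mathsf P}_{ij}}\,ds ,
\label{ibp}
\end{equation}
where $\tilde{\mathsf P}=\mathsf P-\av{\mathsf P}$. The integrand is nonnegative. Using $e^{-x}\ge1-x$ in its spectral representation, we get for $s\le\beta$
\begin{equation}
\chi_{ij}\ge s\av{\tilde{\mathsf P}_{ij}^2}-\frac{s^2}2\av{\mathsf P_{ij}H_\lambda\mathsf P_{ij}-H_\lambda}.
\label{chi}
\end{equation}
With $h=J^\lambda\sigma$, the last expectation is at most $C\sum_a(\|h_i^a\psi\|+\|h_j^a\psi\|)+C\|J_{ij}\|$. By Eq.~\eqref{vec} its sum over $i,j$ is at most $CN^2$. It remains to bound from below
\[
\mathcal V\equiv N^{-2}\sum_{i\in A,j\in B}\av{\tilde{\mathsf P}_{ij}^2}.
\]
We show that a small $\mathcal V$ would force the energy to be close to zero.

Let $d_{ij}=\min_\pm\|\mathsf P_{ij}\psi\pm\psi\|$, so that $d_{ij}^2=2-2|\av{\mathsf P_{ij}}|\le2\av{\tilde{\mathsf P}_{ij}^2}$. The relation $\mathsf P_{ii'}=\mathsf P_{ij}\mathsf P_{i'j}\mathsf P_{ij}$ gives $d_{ii'}\le2d_{ij}+d_{i'j}$. Averaging over $j$ on the other side of the cut, we obtain $\sum_{i,j=1}^Nd_{ij}^2\le C\mathcal VN^2$.

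Let $D$ be a real $3N\times3N$ matrix with $\|D\|\le L$ and diagonal blocks $\|D_{ii}\|\le L/\sqrt N$, and put $h=D\sigma$. The commutators of $h_i^a$ with $\sigma_i^a$ and $\mathsf P_{ij}$ have norm at most $C(\|D_{ii}\|+\|D_{ij}\|)$. Comparing the means of $\sigma_i^ah_i^a$ in $\psi$ and in $\pm\mathsf P_{ij}\psi$ gives
\[
|\av{\sigma_i^ah_i^a}-\av{\sigma_j^ah_i^a}|\le2d_{ij}\|h_i^a\psi\|+C(\|D_{ii}\|+\|D_{ij}\|).
\]
Average over $j$ and sum over $i,a$. If $\mathcal M$ is the projector that averages over the site index, the result is
\[
|\av{\sigma^TD\sigma}-\av{\sigma^T\mathcal MD\sigma}|\le CN\sqrt{\mathcal V}+C\sqrt N .
\]
Apply this to $D=J^\lambda$ and to $D=J^\lambda\mathcal M$. Since transposing $D$ conjugates $\av{\sigma^TD\sigma}$, we find
\begin{equation}
|\av{H_\lambda}|\le CN\sqrt{\mathcal V}+C\sqrt N+3N\|\mathcal MJ^\lambda\mathcal M\| .
\label{small}
\end{equation}
The last term equals $3\|\sum_{i,j}J^\lambda_{ij}\|$, whose mean is $O(\sqrt N)$.

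On the other hand, choose spins $\pm e_z$ one at a time within $A$ and within $B$, aligning each with the $z$ field of its predecessors. Reverse all of $B$ if this lowers the energy. By the law of large numbers, this state has energy at most $-cN$ with probability tending to one. For all $\beta$ above a constant, the Gibbs state then has $\av{H_\lambda}\le-cN+N\log2/\beta\le-cN/2$.

By~\eqref{small}, $\mathcal V\ge c$ with probability at least $1/2$. Taking $s$ to be a small constant in~\eqref{chi} gives $\sum[\chi_{ij}]\ge cN^2$, uniformly in $\lambda$ and in large $\beta$. Integrate~\eqref{ibp} over $\lambda$ and let $\beta\to\infty$. \qed

\section{The path-integral estimates}
\label{appB}

Here we prove Proposition~\ref{P3}. The constants $c,C$ do not depend on $M,\eta,\nu$. The symbol $o(1)$ refers to $N\to\infty$ with these three parameters fixed.

\subsection{The path measure}

Expand $e^{-sH}$ in powers of $\Gamma$. Its matrix element between two $Z$-configurations becomes an integral over paths $\gamma:[0,s]\to\{\pm1\}^N$ that join them and flip one spin at a time. The weight is
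\[
\prod_{\rm flips}(\Gamma\,dt)\;\exp\int_0^s\sum_{j<l}J_{jl}\gamma_j(t)\gamma_l(t)\,dt .
\]
Closed paths of length $\beta$, normalized by $\tr e^{-\beta H}$, define a probability measure. Let $\mathbb P$ be the joint law of the couplings and the path. The local fields are $h_j(t)=\sum_lJ_{jl}\gamma_l(t)$. Diagonal operators such as $x_i,y_i,\Pi_i$ are evaluated at $\gamma(0)$.

Let $\mathcal N(s)$ count the flips in $[0,s]$, and let $\mathcal N_2(s)$ count the pairs of such flips that occur at the same site. The density for flips at $k$ prescribed sites and times is $\Gamma^k$ times a time-ordered thermal mean of $k$ operators $X$. By H\"older's inequality for traces it is at most $\Gamma^k$. The moments of $\mathcal N$ and $\mathcal N_2$ are sums of integrals of these densities, so they are at most those for independent Poisson processes of rate $\Gamma$. Thus, for every $k$, the upper limits of the $L^k$ norms of $\mathcal N(s)/N$ and $\mathcal N_2(s)/N$ are at most $\Gamma s$ and $\Gamma^2s^2$. As $k$ is arbitrary,
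\begin{equation}
\mathcal N(s)/N\le\Gamma s+o(1),\qquad\mathcal N_2(s)/N\le\Gamma^2s^2+o(1),
\label{flips}
\end{equation}
with errors that vanish in every $L^k(\mathbb P)$. By monotonicity this is uniform in $s\le\beta$.

\subsection{The couplings of one probe}

Fix $i\in P$, let $g=(g_{ij})_{j\ne i}$, and drop the index $i$ from $x,y,p,v,h,\Pi,T$. For $0<\nu<1$ introduce the weight
\[
w_i=\Big(\nu+|P|^{-1}\sum_{k\in P\setminus\{i\}}\av{\Pi_k}\Big)^{-1}.
\]
Then $w_i\rho=e^{-\beta H}/\tr\mathcal De^{-\beta H}$, where $\mathcal D$ is a positive diagonal matrix independent of $g$. Each path weight depends on $g$ through a factor $e^{g\cdot z}$ with $|z_j|\le\beta/\sqrt N$. So the logarithm of any positive superposition of path weights has first derivatives bounded by $\beta/\sqrt N$ and second derivatives bounded by $\beta^2/N$. This has two consequences.

First, every matrix element $\mathcal R$ of $w_i\rho$ obeys $|\partial_j\partial_l\mathcal R|\le6\beta^2\mathcal R/N$. In $p^2=N^{-1}\sum_{j,l\in B}g_{ij}g_{il}Y_jY_l$, integrate by parts in both Gaussians, on which $\Pi$ does not depend. This replaces $g_{ij}g_{il}$ by $\delta_{jl}+\partial_j\partial_l$. The entries of $Y_jY_l$ have the same moduli as those of $X_jX_l$, and $\av{\Pi X_jX_l}\le\av\Pi$. Hence
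\begin{equation}
[w_i\av{\Pi p^2}]\le(1+6\beta^2)[w_i\av\Pi].
\label{e1}
\end{equation}

Second, under the measure $w_i\mathbb P$, given $\gamma$ and the other couplings, $g$ has density proportional to $e^{-|g|^2/2+\varphi(g)}$, where $\varphi$ is $2\beta$-Lipschitz. The component of $g$ along any unit vector then has a one-dimensional density of the same form. In particular its exponential moments are bounded in terms of $\beta$. Conditioning on one component leaves a density of the same form on the orthogonal complement. Now $y$ is the scalar product of $g$ with $\gamma_F(0)/\sqrt N$, whose squared length lies in $[\omega/2,1]$. Therefore
\begin{equation}
[w_i\av\Pi]\ge\pi_M[w_i],
\label{e2}
\end{equation}
with $\pi_M>0$ depending only on $M,\beta,\omega$.

Let $\mathbb P_i$ be the probability measure proportional to $w_i\Pi\,\mathbb P$. Its density with respect to $\mathbb P$ is at most $2/(\nu\pi_M)$, so $o(1)$ terms remain $o(1)$ under $\mathbb P_i$.

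\subsection{The amplitude of a probe}

We show that, for large $M$,
\begin{equation}
[w_i\av{\Pi(T+x)^\dagger(T+x)}]\le\big(C/M+C\eta+o(1)\big)[w_i\av\Pi].
\label{e3}
\end{equation}
The norms $\|\cdot\|_k$ below are those of $L^k(\mathbb P_i)$.

\emph{Step 1: reduction to paths.} Let $\Psi=\rho^{1/2}$. The pair $(\tau,\tau')=(\gamma(0),\gamma(\beta/2))$ has law $\Psi(\tau,\tau')^2$. Write $\mathbb E'$ for the conditional mean given $\tau,\tau'$ and the couplings. It is the same under $\mathbb P$ and $\mathbb P_i$. Put
\[
\tilde r=\frac{(X_i\Psi)(\tau,\tau')}{\Psi(\tau,\tau')},\qquad
\tilde\mu=\frac{(\mu\Psi)(\tau,\tau')}{\Psi(\tau,\tau')}.
\]
Since $\mu$ commutes with $\Pi$ and has norm one, $\|\tilde\mu\|_2\le1$. The left side of~\eqref{e3}, divided by $[w_i\av\Pi]$, equals
\begin{equation}
\Big\|1_{\tau_i=1}\Big(\frac{2y^2}\Gamma\tilde r-y-\Gamma\tilde\mu+x\Big)\Big\|_2^2+\|1_{\tau_i=1}\,x\tilde r\|_2^2 .
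\label{target}
\end{equation}
The second term is the contribution of $\tau_i=-1$, rewritten by flipping spin $i$.

Let $U_t(\pm)$ be the total weight of the paths of spin $i$ alone, in the field $h(\cdot)$, from the value $\pm1$ at time $t$ to $\tau'_i$ at time $\beta/2$. Put $r(t)=U_t(-)/U_t(+)$. Summing over the paths of the other spins gives $\tilde r=\mathbb E'r(0)$ on $\{\tau_i=1\}$. From $-\dot U_t(\pm)=\pm hU_t(\pm)+\Gamma U_t(\mp)$ we get $\dot r=(2h+\Gamma r)r-\Gamma$. Take $t_0=M^{-1/2}<\beta/4$. Then
\begin{equation}
r(0)=r(t_0)e^{-2yt_0-u(t_0)}+\Gamma\int_0^{t_0}e^{-2yt-u(t)}dt,\qquad
u(t)\equiv\int_0^t\big(2(h-y)+\Gamma r\big)ds .
\label{ric}
\end{equation}

\emph{Step 2: the field at short times.} Let $q(t)=1-|F|^{-1}\sum_{j\in F}\gamma_j(t)\gamma_j(0)$. It lies in $[0,2]$, and $q(t)\le Ct+o(1)$ by~\eqref{flips}. Write
\[
h(t)=y-yq(t)+x+g\cdot z(t).
\]
The entries of $\sqrt Nz(t)$ are $\gamma_j(t)-(1-q(t))\gamma_j(0)$ on $F$, $\gamma_j(t)-\gamma_j(0)$ on $B$, and $\gamma_j(t)$ elsewhere. Thus $|z(t)|\le2$ and $|z(t)|^2\le C\mathcal N(t)/N+2\eta$. Both $z(t)$ and the vector defining $x$ are orthogonal to $\gamma_F(0)$. So the moment bounds of the previous subsection survive conditioning on $y$. They give $\|x\|_k\le C_k$ and
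\[
\|g\cdot z(t)\|_k\le C_k\sqrt{t+\eta}+o(1).
\]
Put $\Xi=\int_0^{2t_0}|h-y|\,dt$. The term $y\int_0^{2t_0}q\,dt$ is bounded for fixed $M$, and it is at most $C+o(1)$ because $Mt_0^2=1$. The other terms have bounded exponential moments, by Jensen's inequality. Hence $\|e^\Xi\|_k\le C_k+o(1)$ for every $k$.

For $t\le t_0$, the entries of the one-spin propagator on $[t,2t_0]$ lie within factors $e^{\pm\Xi}$ of those of $e^{s(yZ+\Gamma X)}$, where $s=2t_0-t\ge t_0$. Let $E=(y^2+\Gamma^2)^{1/2}$. In the two columns of this matrix, the ratios of the lower to the upper entry are $\Gamma/(E\coth(Es)+y)$ and $(E\coth(Es)-y)/\Gamma$. Since $Es\ge\sqrt M$, both are at most $\Gamma/M$ for large $M$. For $t\le t_0$ we conclude that
\[
0\le r(t)\le\frac\Gamma Me^{2\Xi},\qquad u(t)\ge-2\Xi,\qquad\|u(t)\|_k\le C_k(t+Mt^2)+o(1).
\]
In particular, the second term of~\eqref{target} is at most $C/M^2+o(1)$.

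\emph{Step 3: the expansion.} Multiply~\eqref{ric} by $2y^2/\Gamma$. The boundary term is $O(Me^{-2\sqrt M})$ in $L^2$. Since $|e^{-u}-1+u|\le u^2e^{2\Xi}$, replacing $e^{-u}$ by $1-u$ costs at most
\[
CM^2\int_0^\infty e^{-2Mt}(t+Mt^2)^2dt+o(1)=O(1/M)+o(1).
\]
Within $u$, the term $\Gamma r$ contributes $O(1/M)$, and the term $g\cdot z$ contributes $O(M^{-1/2}+\eta^{1/2})$. Hence, in $L^2(\mathbb P_i)$,
\begin{equation}
\frac{2y^2}\Gamma r(0)=y-x+4y^3\int_0^{t_0}e^{-2yt}\int_0^tq(s)\,ds\,dt+O(M^{-1/2}+\eta^{1/2})+o(1).
\label{exp}
\end{equation}
Let $\mathcal N_F$ count the flips in $F$. Then $|q(s)-2\mathcal N_F(s)/|F||\le C\mathcal N_2(s)/N$. By~\eqref{flips}, replacing $q$ by $2\mathcal N_F/|F|$ in~\eqref{exp} costs $O(1/M)+o(1)$.

\emph{Step 4: the flip rate.} Let $\mu_F=|F|^{-1}\sum_{j\in F}X_j$. The path expansion gives, entry by entry,
\[
\Psi\;\mathbb E'\frac{\mathcal N_F(s)}{|F|}=\Gamma\int_0^se^{-tH}\mu_Fe^{tH}\Psi\,dt .
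\]
Let $\rho_k$ be the eigenvalues of $\rho$. Use an eigenbasis of $H$ and the inequality $(\sqrt a-\sqrt b)^2\le\frac14(a-b)\log(a/b)$. For $0\le t\le\beta/2$,
\[
\|e^{-tH}\mu_Fe^{tH}\Psi-\mu_F\Psi\|_F^2\le\sum_{k,l}|(\mu_F)_{kl}|^2(\sqrt{\rho_k}-\sqrt{\rho_l})^2\le\frac\beta4\av{[\mu_F,[H,\mu_F]]}\le\frac{C\|J\|}N .
\]
The last bound holds because $|F|^2[\mu_F,[H,\mu_F]]$ is a quadratic form in the spins, with a matrix of norm at most $C\|J\|$. By permutation invariance, $[\av{X_jX_l}]$ is the same for all $j\ne l$, so
\[
[\av{(\mu_F-\mu)^2}]\le\frac2{|F|}+\frac2{|P'|}.
\]
Together these bounds give $\mathbb E'\mathcal N_F(s)/|F|=\Gamma s\tilde\mu+o(1)$ in $L^2$.

Now apply $\mathbb E'$ to~\eqref{exp}. Since $4y^3\int_0^\infty e^{-2yt}t^2dt=1$, the double integral becomes $\Gamma\tilde\mu+O(1/M)+o(1)$. This bounds the first term of~\eqref{target} and proves~\eqref{e3}.

\subsection{The commutator}

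Let $t_1=\min(\beta,\omega/8\Gamma)$ and $j\in B$. Take a closed path with no flip of spin $j$ in $[0,t_1]$, choose $t<t_1$, and reverse $\gamma_j$ on $[0,t)$. This maps injectively into the open paths that contribute to $\av{\Pi X_j}$. Comparing weights, at fixed couplings,
\[
\av{\Pi X_j}\ge\Gamma t_1\,\mathbb E\Big(\Pi\,1\{j\text{ has no flip in }[0,t_1]\}\,e^{-2\int_0^{t_1}|h_j|dt}\,\Big|\,J\Big).
\]
Since $\sum_jh_j(t)^2\le L^2N$, all but $\omega N/4$ sites have $\int_0^{t_1}|h_j|\,dt\le C$. If also $\mathcal N(t_1)\le\omega N/4$, at least $\omega N/2$ sites of $B$ obey this bound and have no flip.

With probability tending to one, every row has fewer than $\omega N/4$ entries with $|g_{ij}|\le\omega/8$. Then $\sum_jJ_{ij}^2\ge c$ over any set of at least $\omega N/2$ sites of $B$. Summing over $j$ and averaging over the probes, we get
\begin{equation}
\pav v\ge c\big\{f-\mathbb P(\mathcal N(t_1)>\omega N/4\,|\,J)\big\}.
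\label{e4}
\end{equation}
By~\eqref{flips}, the subtracted term tends to zero in probability.

\subsection{End of the proof}

Let $w=1/(\nu+f)$. For large $N$ one has $w\le w_i\le2w$ for all $i\in P$, and $wf\le1$. Averaging~\eqref{e2}, \eqref{e1} and~\eqref{e3} over the probes gives
\[
[w]\le\frac2{\pi_M},\qquad[w\pav{p^2}]\le C,\qquad[w\pav{(T+x)^\dagger(T+x)}]\le\frac CM+C\eta+o(1).
\]
Choose $\nu=\delta\pi_M/16$. By Markov's inequality, $f<\nu$ has probability at most $2\nu[w]\le\delta/4$. When $f\ge\nu$ we have $w\ge1/(2f)$. So, outside two further events of probability at most $\delta/4$ each,
\[
\pav{p^2}\le\frac{8C}\delta f,\qquad
\pav{(T+x)^\dagger(T+x)}\le\frac8\delta\Big(\frac CM+C\eta+o(1)\Big)f .
\]
On $f\ge\nu$, Eq.~\eqref{e4} gives $\pav v\ge cf/2$ outside an event of vanishing probability. Set $C_1=8C/\delta$ and $c_1=c/2$. Given $\theta$, take $M$ large and $\eta$ small. This proves Proposition~\ref{P3}. \qed

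\end{document}
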